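# Counting the Extreme Trade-offs Between Energy and Two Kinds of Dendritic Connectivity on Tree-Structured Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study dam placement on a river tree with $n$ nodes and three objectives: energy, longitudinal connectivity ($\mathrm{DCI}_D$), and localized connectivity ($\mathrm{DCI}_P$). We ask how many Pareto points are *extreme*, meaning uniquely optimal for some positive weighting of the objectives. When dams are impassable, the maximum number is exactly $\binom n2+1$, and all extreme points can be listed in $O(n^2\log n)$ arithmetic operations. The reason is structural. At an extreme point, the free-flowing section at the river mouth can be taken from a single nested sequence determined by energy and $\mathrm{DCI}_D$ alone. When dams are partially passable, the maximum number of extreme points is $n^{\Theta(\log n)}$.

## 1 INTRODUCTION

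A dam affects different fish in different ways. Long-distance migrants need an open route from the sea, while resident species need large connected stretches anywhere in the basin. Cote et al. [5] measure these needs by two indices. $\mathrm{DCI}_D$ sums over routes from the river mouth, and $\mathrm{DCI}_P$ sums over all pairs of locations.

Shi et al. [15] gave algorithms for the Pareto frontier of energy and both indices, assuming that dams block all fish. They observed that the two indices favor quite different sets of dams. This raises a question that, to our knowledge, has not been studied. **As the weights on energy and the two indices vary, how many different plans become optimal, and what do these plans have in common?** The plans in question are the corners of the convex hull of the frontier. Once they are known, every weighting can be answered by lookup.

Work on river networks has concentrated on computing or approximating the full frontier [7, 9, 15, 17], or on approximating one objective under a budget [18]. For energy and a single index, the monotonicity theory of Topkis [16] gives at most $n$ extreme points. The case of $\mathrm{DCI}_D$ is a parametric subtree problem solved by Carlson and Eppstein [3].

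Three objectives give two free parameters, and then monotonicity no longer suffices. Allman, Lo, and McCormick [1] show that a monotone two-parameter minimum cut problem can have exponentially many solutions. Eppstein [6] left polynomial bounds for several parameters open even for closure problems on trees. We know of no earlier subexponential bound for our problem, in which $\mathrm{DCI}_P$ couples decisions on different tributaries.

**Our Contributions:** (1) For impassable dams, we construct one chain of mouth sections and one hierarchy of other sections from which an optimum for every weighting can be assembled (Theorem 1). (2) For impassable dams, we prove that the maximum number of extreme points is exactly $\binom n2+1$, and we list them in $O(n^2\log n)$ operations (Theorems 2 and 3). (3) For partially passable dams, we prove an upper bound of $n^{O(\log n)}$ and a lower bound of $n^{\Omega(\log n)}$ (Theorems 4 and 5).

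**Preview of Results:** With impassable dams, the weight on $\mathrm{DCI}_P$ affects how far the free-flowing mouth section extends along a fixed sequence, but it never changes the sequence. Thus the impassability assumption of [15] is what makes the number of extreme points polynomial. Our bounds concern extreme points only. The full frontier can be exponential even on a star: give the $i$-th leaf length $2^i$ and its impassable dam output $2^i$.

## 2 PROBLEM FORMULATION

We first define the objectives and then record two standard tools.

### 2.1 Formal Definition of Extreme Points

A river network is a tree $(V,E)$ with $n$ nodes, rooted at the mouth $s$. Node $v$ has length $c_v>0$. Edge $e$ is a dam site with output $h_e>0$ and passability $p_e\in[0,1)$, the same in both directions. Dams are *impassable* if every $p_e=0$.

A solution $\pi\subseteq E$ is the set of dams built, and the other edges are *open*. Let $p_{uv}(\pi)$ be the product of $p_e$ over the built dams on the path from $u$ to $v$. The objectives are
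$$H(\pi)=\sum_{e\in\pi}h_e,\qquad D(\pi)=\sum_{v}c_v\,p_{sv}(\pi),\qquad P(\pi)=\sum_{u,v}c_uc_v\,p_{uv}(\pi),$$
where the last sum is over ordered pairs and includes $u=v$. Up to normalization, $D$ is $\mathrm{DCI}_D$ and $P$ is $\mathrm{DCI}_P$.

An attainable vector $(H,D,P)$ is an *extreme point* if it is the only attainable vector that maximizes some weighted sum with positive weights.

For $S\subseteq V$, we write $c(S)$ for its total length and $h(S)$ for the total output of the edges with both ends in $S$.

### 2.2 Encoding of the Weights

After scaling, a weighted sum has the form
$$W=\lambda H+P+2xD .$$
We allow $\lambda>0$ and $x\ge0$. Adding $x$ to the length of the mouth changes $P$ into $P+2xD+x^2$. Maximizing $W$ is therefore the same as maximizing $\lambda H+P$ with a longer mouth.

The first tool is an instance of Topkis's theorem [16].

**LEMMA 1.** *Among the maximizers of $\lambda H+P$, one is contained in all the others. We call it canonical. If $\pi$ is canonical for $(c,\lambda)$ and $\pi'$ is canonical for $(c',\lambda')$, where $c'\ge c$ and $\lambda'\le\lambda$, then $\pi'\subseteq\pi$.*

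**PROOF.** View the two objectives as functions $W,W'$ of the set of open edges, with indicator variables $y_e$. Each $p_{uv}$ is a product of factors $p_e+(1-p_e)y_e$, so it is a polynomial with nonnegative coefficients. Hence $W$ is supermodular and $W'-W$ is nondecreasing. If $Y$ maximizes $W$ and $Y'$ maximizes $W'$, then
$$W'(Y\cup Y')-W'(Y')\ \ge\ W(Y\cup Y')-W(Y')\ \ge\ W(Y)-W(Y\cap Y')\ \ge\ 0 .$$
So $Y\cup Y'$ maximizes $W'$. The case $W'=W$ gives the first claim, and the general case gives the second. $\square$

Every extreme point is attained by the canonical solution for some $(\lambda,x)$. For upper bounds it therefore suffices to count canonical solutions.

**LEMMA 2.** *Let $\pi$ be canonical and let $A$ be a subtree. Add to each node $v$ of $A$ the length $\sum_u c_up_{uv}(\pi)$, summed over the nodes $u$ outside $A$ whose path to $A$ ends at $v$. Then the restriction of $\pi$ to $A$ is canonical for $A$ with these lengths and the same $\lambda$.*

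**PROOF.** With the decisions outside $A$ fixed, the two objectives differ by a constant. $\square$

## 3 IMPASSABLE DAMS

In this section every $p_e=0$. A solution divides the tree into *sections*. Then $D$ is the length of the mouth section, and $P$ is the sum of the squared section lengths.

### 3.1 Structure of the Sections

For adjacent nodes $u,v$, define
$$\rho(u,v)=\min\left\{\frac{h_{uv}+h(S)}{c(S)}\;:\;S\text{ connected},\ v\in S,\ u\notin S\right\}.$$
This is the least energy per unit length that must be given up to extend a section from $u$ through $v$. It is Horn's ratio index from scheduling [11], which we use in both directions of each edge.

The index defines two families that do not depend on the weights.

- For $\tau\ge0$, let $M(\tau)$ be the set of nodes reachable from $s$ by upstream steps $u\to v$ with $\rho(u,v)\le\tau$. These sets form a chain.
- For $\tau\ge0$, keep the edges with $\max\{\rho(u,v),\rho(v,u)\}\le\tau$ and take the connected components. Let $\mathcal F$ contain these components for all $\tau$. Any two members are nested or disjoint, so $|\mathcal F|\le2n-1$. All singletons belong to $\mathcal F$.

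**THEOREM 1.** *Suppose dams are impassable and $\pi$ is canonical for $(\lambda,x)$. Then the mouth section of $\pi$ is $M(\tau)$ for some $\tau>0$, and every other section belongs to $\mathcal F$. Moreover, $M(\tau)$ is the mouth section of a solution that maximizes $H+\tau D$.*

**PROOF.** Let $K$ be a section. Put $\ell=c(K)+x$ if $s\in K$ and $\ell=c(K)$ otherwise, and let $\tau=2\ell/\lambda$.

*Edges leaving $K$.* Let $u\in K$ and $v\notin K$ be adjacent, and let $S$ attain $\rho(u,v)$. Open $uv$ and all edges inside $S$. This loses at most $h_{uv}+h(S)$ in energy. It joins the disjoint sets $K$ and $S$, so it raises $P+2xD$ by at least $2\ell c(S)$. The new solution is a proper subset of $\pi$, so it is strictly worse. Hence $\lambda(h_{uv}+h(S))>2\ell c(S)$, that is, $\rho(u,v)>\tau$.

*Edges inside $K$.* Let $u,v\in K$ be adjacent, let $S$ be the part of $K$ on the side of $v$, and assume $s\notin S$. Build $uv$ and all edges inside $S$. This gains exactly $h_{uv}+h(S)$ in energy. It lowers $P+2xD$ by at most $\ell^2-(\ell-c(S))^2\le2\ell c(S)$. Since $\pi$ is optimal, $\rho(u,v)\le\tau$.

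If $s\in K$, the second inequality applies to every upstream step in $K$, and so $K=M(\tau)$. If $s\notin K$, it applies in both directions, and so $K\in\mathcal F$.

It remains to prove the last claim. Maximizing $H+\tau D$ amounts to maximizing $\tau c(S)-h(S)$ over connected sets $S\ni s$. For a node $v$ with parent $u$, let $g(v)$ be the maximum of $\tau c(S)-h(S)-h_{uv}$ over the sets in the definition of $\rho(u,v)$. Then
$$g(v)=\tau c_v-h_{uv}+\sum_{w\text{ child of }v}\max\{0,g(w)\}.$$
An optimal set is therefore obtained by starting at $s$ and entering each child $v$ with $g(v)\ge0$. This condition is equivalent to $\rho(u,v)\le\tau$. $\square$

### 3.2 The Exact Number of Extreme Points

Once the mouth section is fixed, only one parameter remains. This gives a sharp bound.

**THEOREM 2.** *With impassable dams, a network on $n$ nodes has at most $\binom n2+1$ extreme points. For every $n$, some path attains this number.*

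**PROOF.** Fix a mouth section $S$ with $k<n$ nodes. The edges touching $S$ are decided, and at most $n-k-1$ edges remain. By Lemma 2, on each component outside $S$ a canonical solution is canonical for $\lambda H+P$ with the original lengths. By Lemma 1, these restrictions are nested as $\lambda$ varies. So at most $n-k$ canonical solutions have mouth section $S$.

By Theorem 1, there is at most one mouth section of each size. The total is at most $1+\sum_{k=1}^{n-1}(n-k)=\binom n2+1$.

For the lower bound, take the path $1,\dots,n$ with $s=1$. Set
$$h_n=1,\qquad h_{i-1}=h_i^3/20,\qquad c_i=h_i^2 .$$
For $i<n$, dam $i$ joins nodes $i$ and $i+1$ and has output $h_i$. Each prefix sum of the lengths or of the outputs is at most twice its last term. In particular, the total length is at most 2.

Fix $1\le k<j\le n$ and consider any maximizer of $H+P/h_j+h_kD/4$.

- For $k\le i<j$, opening dam $i$ raises $P$ by at most $8h_i^2$ and $D$ by at most 2. The gain is at most $8h_i^2/h_j+h_k/2\le0.9h_i$. So dam $i$ is built.
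- Suppose some dam $i\ge j$ is built, and take the largest such $i$. Opening it joins nodes $i$ and $n$, with a gain of at least $2h_i^2/h_j>h_i$. So all dams $i\ge j$ are open.
- Suppose some dam $i<k$ is built. Opening all dams with index below $k$ costs at most $2h_{k-1}$ and gains at least $h_kc_k/4=5h_{k-1}$. So they are all open.

Thus $\{k,\dots,j-1\}$ is the unique maximizer. This gives $\binom n2$ extreme points, and the empty solution gives one more. $\square$

### 3.3 Listing the Extreme Points

**Index Step:** A rooted subtree with the best ratio of two positive additive weights can be found in linear time [3, Theorem 2]. We therefore obtain all values of $\rho$, the chain $M(\cdot)$, and the family $\mathcal F$ in $O(n^2)$ operations.

**Combination Step:** For $K\in\mathcal F$, let $U_K(\lambda)$ be the maximum of $\sum_i\bigl(c(K_i)^2-\lambda h(K_i)\bigr)$ over partitions of $K$ into members $K_i$ of $\mathcal F$. If $|K|>1$, then
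$$U_K(\lambda)=\max\Bigl\{c(K)^2-\lambda h(K),\ \sum_{K'}U_{K'}(\lambda)\Bigr\},$$
where $K'$ ranges over the maximal members of $\mathcal F$ properly inside $K$.

The first term is larger at $\lambda=0$ and decreases strictly faster than the second. So it attains the maximum exactly when $\lambda\le\lambda_K$, for a single threshold $\lambda_K$. For singletons put $\lambda_K=\infty$. By induction $U_K$ has at most $|K|$ linear pieces, so all thresholds are found in $O(n^2\log n)$ operations.

**Sweep Step:** Fix $S$ in the chain. By Theorem 1 and the recursion, a canonical solution with mouth section $S$ has as its other sections the maximal sets $K\in\mathcal F$ with $K\cap S=\emptyset$ and $\lambda\le\lambda_K$. Each $K$ is used on an interval of $\lambda$, and one top-down pass finds these intervals. Sorting their endpoints and keeping running sums gives the $O(n)$ objective vectors for $S$ in $O(n\log n)$ operations.

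We now have $O(n^2)$ attainable vectors, which include an optimum for every weighting. A three-dimensional convex hull computation selects the extreme ones. This proves the following theorem.

**THEOREM 3.** *With impassable dams, all extreme points can be listed in $O(n^2\log n)$ arithmetic operations.*

## 4 PARTIALLY PASSABLE DAMS

When fish can pass a dam, the network no longer separates into independent sections. We first bound the number of ways in which a subtree can respond to its surroundings. We then apply this bound recursively, and finally give a matching construction.

In Sections 4.1 and 4.2 we may assume that every $p_e>0$. To see this, fix one weighting for each extreme point. After a small enough perturbation of the passabilities, these weightings still have distinct canonical solutions.

### 4.1 Subtrees with Two Terminals

A *piece* is a subtree $A$ with at least one edge and two marked nodes, its *terminals*, which may coincide. Let $\mathcal L_A(\lambda)$ be the set of solutions on $A$ that are canonical at $\lambda$ when some lengths $a,b\ge0$ are added to the terminals.

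The next proof rests on a single-crossing property, in the spirit of Aubry's crossing lemma for minimal configurations [2].

**LEMMA 3.** *For every piece $A$ and every $\lambda>0$, we have $|\mathcal L_A(\lambda)|\le n^4$.*

**PROOF.** Call the path $v_0,\dots,v_r$ between the terminals the *spine*, and read it from left to right. Deleting the spine edges leaves a *branch* $B_i$ containing each $v_i$. For a canonical solution, put $m_i=\sum_{u\in B_i}c_up_{uv_i}$.

We consider two *positions* for each $v_i$, one just before it and one just after it. At a position, let $L$ and $R$ be the total lengths to its left and right, each discounted by the passability up to that position. These totals include $a$ on the left and $b$ on the right. Moving to the right changes them as follows:
$$(L,R)\mapsto(L+m_i,\;R-m_i)\quad\text{across }v_i,\qquad (L,R)\mapsto(pL,\;R/p)\quad\text{across a spine edge }e,$$
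where $p=1$ if $e$ is open and $p=p_e$ if it is built. So nodes preserve $\sigma=L+R$, and edges preserve $\varphi=LR$.

Let $\pi$ and $\pi'$ be canonical for $(a,b)$ and $(a',b')$. Primes denote the quantities of $\pi'$.

*Fact A. If a spine edge $e$ is built in $\pi$ and open in $\pi'$, then $\varphi'>\varphi$ at $e$.*

Apply Lemma 2 to the single edge $e$, and put $\theta=\lambda h_e/(2-2p_e)$. The edge is open exactly when the product of its two resulting node lengths is at least $\theta$. This product is $\varphi/p$. Hence $\varphi'\ge\theta$ and $\varphi<p_e\theta$.

*Fact B. The restrictions of $\pi$ and $\pi'$ to $B_i$ are nested. If some edge of $B_i$ is built in $\pi$ and open in $\pi'$, then $\sigma'>\sigma$ at $v_i$. In particular, $m_i'>m_i$ implies $\sigma'>\sigma$.*

By Lemma 2, the restrictions are canonical for $B_i$ with $\sigma-m_i$ and $\sigma'-m_i'$ added to $v_i$. By Lemma 1 they are nested, and such an edge forces $\sigma'-m'_i>\sigma-m_i$ and $m_i'\ge m_i$.

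Both facts also hold with $\pi$ and $\pi'$ exchanged.

If $(a,b)$ and $(a',b')$ are comparable coordinatewise, then $\pi$ and $\pi'$ are nested. Otherwise, name them so that $a'<a$ and $b'>b$. Suppose that an edge $e\in\pi\setminus\pi'$ lies to the left of an edge $f\in\pi'\setminus\pi$. We claim that
$$L'<L\quad\text{and}\quad R'>R\qquad\text{at every position between }e\text{ and }f.\tag{1}$$
Indeed, suppose $L'\ge L$ at such a position. Since $b'>b$, Lemmas 2 and 1 show that $\pi'\subseteq\pi$ to the right of the position, contrary to the choice of $f$. In the same way, $R'\le R$ gives $\pi\subseteq\pi'$ to the left, contrary to the choice of $e$.

We now derive a contradiction in two cases.

*Case 1: $e$ and $f$ are spine edges.* By Fact A, $\varphi'>\varphi$ at $e$ and $\varphi'<\varphi$ at $f$. Edges preserve $\varphi$ and $\varphi'$. It thus suffices to show that $\varphi'>\varphi$ survives the passage across any node $v_i$ between $e$ and $f$.

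Let $(L,R)$ and $(L',R')$ be the values just before $v_i$, and write $g_\sigma(z)=z(\sigma-z)$. We must show that $g_{\sigma'}(L'+m_i')>g_\sigma(L+m_i)$.

Put $\mu=\min\{m_i,m_i'\}$, $\ell=L+\mu$, and $\ell'=L'+\mu$. We have $g_\sigma(\ell)=LR+\mu(R-L)-\mu^2$, and likewise with primes. By (1), $R'-L'>R-L$. Therefore
$$g_{\sigma'}(\ell')>g_\sigma(\ell),\qquad 0<\ell'<\ell .$$

- If $m_i'=m_i$, this is the required inequality.
- If $m_i'>m_i$, then $\sigma'>\sigma$ by Fact B. So the concave function $g_{\sigma'}$ exceeds $g_\sigma(\ell)$ at both $\ell'$ and $\ell$. By (1) just after $v_i$, the point $L'+m_i'$ lies between $\ell'$ and $\ell=L+m_i$. The inequality follows.
- If $m_i'<m_i$, then $\sigma>\sigma'$, so $g_\sigma(\ell')>g_{\sigma'}(\ell')>g_\sigma(\ell)$. By concavity, $g_\sigma$ decreases to the right of $\ell$. Hence $g_\sigma(L+m_i)<g_\sigma(\ell)<g_{\sigma'}(\ell')$, and here $\ell'=L'+m_i'$.

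*Case 2: $\pi$ and $\pi'$ agree on the spine, and $e,f$ lie in different branches.* By Fact B, $\sigma'>\sigma$ at the branch of $e$ and $\sigma'<\sigma$ at the branch of $f$. Nodes preserve $\sigma'-\sigma$. By (1), a spine edge between these branches changes it to
$$p(L'-L)+(R'-R)/p\ \ge\ (L'-L)+(R'-R).$$
So $\sigma'-\sigma$ stays positive, which is a contradiction.

We can now count. By Case 1, no three spine edges $e_1,e_2,e_3$, in left-to-right order, carry both patterns $\{e_1,e_3\}$ and $\{e_2\}$ among the solutions in $\mathcal L_A(\lambda)$. Sauer's lemma [14] states that a family of subsets of a $k$-element set that does not realize all eight patterns on any triple has at most $1+k+\binom k2$ members. So there are at most $n^2$ patterns on the spine.

Fix one spine pattern. Order the branch edges by branch, and arbitrarily within each branch. Case 2 and the nestedness in Fact B exclude the same two patterns on every triple. So each spine pattern has at most $n^2$ extensions. $\square$

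### 4.2 Upper Bound

We now let $\lambda$ vary. The recursion follows Gusfield's argument for parametric shortest paths [10] (see also [8]). There the number of intermediate vertices is bounded by the size of the graph. Here the interaction between pieces is real-valued, and Lemma 3 supplies the corresponding bound.

**Splitting Step:** Let $A$ be a piece with $k\ge2$ edges. We partition its edges into at most four pieces, each with at most $2k/3$ edges. In each new piece, every node that is a terminal of $A$ or is shared with another new piece will be a terminal.

Let $z$ be a centroid of $A$. Call a component of $A-z$, together with its edge to $z$, a *limb* at $z$. Each limb has at most $\lfloor(k+1)/2\rfloor\le2k/3$ edges. Either one limb has at least $k/3$ edges, or we can collect limbs until the total first reaches $k/3$. In both cases $A$ splits at $z$ into two subtrees with at most $2k/3$ edges each.

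Mark $z$ and the terminals of $A$. At most one of the two subtrees contains three distinct marked nodes. If one does, let $w$ be their median. The marked nodes other than $w$ lie in different limbs at $w$. Make one piece for each of these nodes, with $w$ as its second terminal, and attach the remaining limbs to any of these pieces.

**Combination Step:** Let $J(k)$ be the least number such that, for every piece $A$ with at most $k$ edges, $(0,\infty)$ can be partitioned into at most $J(k)$ intervals on which $\mathcal L_A$ is constant. Single points count as intervals.

Split $A$ as above and overlay the partitions of its smaller pieces. This gives at most $4J(\lfloor2k/3\rfloor)$ intervals. Fix one of them, $I$. By Lemmas 2 and 3, for $\lambda\in I$ every member of $\mathcal L_A(\lambda)$ lies in a fixed set $\mathcal C$ of at most $n^{16}$ combinations of solutions of the smaller pieces.

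For $\lambda\in I$, a candidate $\pi\in\mathcal C$ is canonical at $(\lambda,a,b)$ exactly when it is at least as good as every candidate and strictly better than every candidate that does not contain it. These conditions, together with $\lambda\in I$ and $a,b\ge0$, are $O(|\mathcal C|)$ polynomial inequalities of degree at most two in $(\lambda,a,b)$.

A subset of $\mathbb R^3$ defined by $r$ strict or weak polynomial inequalities of bounded degree has $O(r^3)$ connected components [13]. Projecting onto the $\lambda$-axis, we see that $\{\lambda\in I:\pi\in\mathcal L_A(\lambda)\}$ is a union of $O(|\mathcal C|^3)$ intervals. So $I$ splits into $O(|\mathcal C|^4)$ intervals on which $\mathcal L_A$ is constant. Therefore
$$J(k)\le O(n^{64})\cdot J(\lfloor2k/3\rfloor).$$
The same argument with $|\mathcal C|=2$ gives $J(1)=O(1)$. Hence $J(n-1)=n^{O(\log n)}$.

Finally, regard the whole network as a piece with both terminals at $s$, so that $x=a+b$. It has at most $n^4J(n-1)$ canonical solutions. This proves the following theorem.

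**THEOREM 4.** *For arbitrary passabilities $p_e\in[0,1)$, a network on $n$ nodes has at most $n^{O(\log n)}$ extreme points.*

### 4.3 Lower Bound

We construct a network whose optimal solution spells out the digits of a parameter. Adding one digit at the cost of a constant number of recursive copies is the strategy of Carstensen [4] and of Mulmuley and Shah [12] for shortest paths. In our setting all interactions between open edges are nonnegative. We therefore build two counters that run in opposite directions, and use each to drive the other.

A *laminar program* has items $i$ with weights $w_i>0$ and real coefficients $a_i,b_i$. It also has distinct nonempty *groups* $G$ of items, any two nested or disjoint, with coefficients $\kappa_G>0$. For binary variables $z_i$, put $q_G=\sum_{i\in G}w_iz_i$. The objective at parameter $t$ is
$$\Psi_t(z)=\sum_G\kappa_Gq_G^2+\sum_i(a_it+b_i)z_i ,$$
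and the *output* is $q=\sum_iw_iz_i$.

Fix $m\ge2$ and $N\ge1$, and let $t$ range over $\{0,\dots,m^N-1\}$. Let $t_k=m^{N-k}\lfloor t/m^{N-k}\rfloor$ be $t$ truncated to its $k$ leading base-$m$ digits.

**LEMMA 4.** *For $0\le k\le N$ and $\beta\in\{1,-1\}$, there is a laminar program with $(m-1)(2^k-1)$ items and $2^k-1$ groups that has a unique maximizer for every $t$. The output of this maximizer is $\beta t_k$ plus a constant independent of $t$.*

**PROOF.** For $k=0$ use the empty program. For $k\ge1$, take disjoint programs $A$ and $B$ of level $k-1$, with signs $\beta$ and $-\beta$. Double the weights of $A$ and divide its coefficients $\kappa_G$ by four, which leaves its objective unchanged. At their maximizers, the outputs are
$$q_A=2\beta t_{k-1}+\text{const},\qquad q_B=-\beta t_{k-1}+\gamma$$
for some constant $\gamma$.

Let $d=m^{N-k}$. Add new items $1,\dots,m-1$ of weight $d$, and let $r=z_1+\dots+z_{m-1}$. Add one group, consisting of the new items and all items of $B$. Put $\delta=\frac12$ if $\beta=1$, and $\delta=md-\frac12$ otherwise. The new objective is
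$$\Lambda\bigl(\Psi^A_t+\Psi^B_t\bigr)+\frac{(q_B+dr)^2}{2d}+\sum_{i=1}^{m-1}\Bigl(\beta t-\gamma+\delta-d\bigl(2i-\tfrac12\bigr)\Bigr)z_i .$$
There are finitely many values of $t$. So for large $\Lambda$, every maximizer restricts to the unique maximizers of $A$ and $B$.

For given $r$, the unique best choice of new items is $\{1,\dots,r\}$. The part of the objective that depends on $r$ is then
$$r\xi-\frac{dr(r+1)}2,\qquad\text{where }\xi=\beta(t-t_{k-1})+\delta .$$
Its increment from $r-1$ to $r$ is $\xi-dr$. Since $\xi\in(0,md)$ is not an integer, the unique best value is $r=\lfloor\xi/d\rfloor$.

Let $j=(t_k-t_{k-1})/d$ be the $k$-th digit of $t$. Then $r=j$ if $\beta=1$, and $r=m-1-j$ if $\beta=-1$. In both cases the output $q_A+q_B+dr$ is $\beta t_k$ plus a constant. The numbers of items and groups follow from the recursion. $\square$

Take $k=N$ and $\beta=1$. The program has a different unique maximizer for each of the $m^N$ values of $t$. Choose a new constant $\Lambda$ so large that $q^2+\Lambda\Psi_t$ has the same unique maximizers. We now realize this function on a river.

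**The Network:** Create a mouth $s$ and one node for each group. The parent of a group is the smallest group properly containing it, or $s$ if there is none. For each item $i$, attach a node $u_i$ to the smallest group containing $i$, or to $s$ if there is none. Attach a leaf $v_i$ to $u_i$.

The edge $u_iv_i$ is impassable and has output $h_i$, and $z_i=1$ means that it is open. We call all other edges *frame edges*, and assume for now that they are built.

For a small $\varepsilon>0$, define positive numbers $\eta$ by
$$\eta_s=1,\qquad\eta_G^{-2}=\eta_{\mathrm{parent}(G)}^{-2}+\Lambda\kappa_G,\qquad\eta_{u_i}=\varepsilon .$$
Give each frame edge the passability $\eta_{\text{child}}/\eta_{\text{parent}}\in(0,1)$. Give $v_i$ length $w_i/\varepsilon$, give $u_i$ length $\varepsilon\mu_i$, and give every other node length $\varepsilon$. The numbers $h_i,\mu_i>0$ are chosen below, independently of $\varepsilon$.

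**The Objectives:** Here "const" denotes a quantity independent of $z$. We have
$$H=\text{const}-\sum_ih_iz_i,\qquad D=\text{const}+q .$$
For $i\ne j$, let $g$ be the lowest common ancestor of $v_i$ and $v_j$. The ordered pair $(v_i,v_j)$ contributes
$$\frac{w_iw_jz_iz_j}{\eta_g^2}=w_iw_jz_iz_j\Bigl(1+\Lambda\sum_{G\ni i,j}\kappa_G\Bigr)$$
to $P$. The pairs $(u_i,v_i)$ and $(v_i,u_i)$ together contribute $2\mu_iw_iz_i$. Every other pair contributes a constant or $O(\varepsilon)$. With $\nu_i=w_i^2(1+\Lambda\sum_{G\ni i}\kappa_G)$, we get
$$P=\text{const}+q^2+\Lambda\sum_G\kappa_Gq_G^2+\sum_i(2\mu_iw_i-\nu_i)z_i+O(\varepsilon).$$

**The Weights:** Use $\lambda=t+1$ and $x=Xt+1$, and define
$$h_i=2Xw_i-\Lambda a_i,\qquad 2\mu_iw_i=\Lambda b_i+h_i+\nu_i-2w_i .$$
For large $X$, all these numbers are positive. Substituting gives
$$\lambda H+P+2xD=\text{const}+q^2+\Lambda\Psi_t(z)+O(\varepsilon).$$
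For small $\varepsilon$, the unique maximizers are unchanged for every $t$. Finally, give the frame edges outputs so large that they are built in every optimum for these finitely many weightings.

We obtain $m^N$ different solutions, each the unique optimum for a positive weighting. The network has $2^N+2(m-1)(2^N-1)\le m2^{N+1}$ nodes. Taking $m=2^N$ proves the following theorem.

**THEOREM 5.** *For every $N\ge1$, there is a network with at most $2^{2N+1}$ nodes and passabilities in $[0,1)$ that has at least $2^{N^2}$ extreme points. With Theorem 4, the maximum number of extreme points over networks with at most $n$ nodes is $n^{\Theta(\log n)}$.*

The frame dams are built in all of these solutions, and every other dam is impassable. The superpolynomial growth therefore occurs even when only the existing barriers let fish through.

## 5 CONCLUSION

For energy, $\mathrm{DCI}_D$, and $\mathrm{DCI}_P$, the maximum number of extreme points is exactly $\binom n2+1$ with impassable dams and $n^{\Theta(\log n)}$ with partially passable dams. In the first case, a planner can compute one chain of mouth sections and one hierarchy of upstream sections before any weights are chosen, and assemble an optimal plan for every weighting from them.

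These are worst-case results, and we have not tested them on basin data. Our lower-bound networks use lengths that span many orders of magnitude. The constant in the exponent of $n^{\Theta(\log n)}$ remains open, as does the case in which all dams share one positive passability.

## REFERENCES

[1] M. Allman, V. Lo, and S. T. McCormick. 2022. Complexity of source-sink monotone 2-parameter min cut. *Operations Research Letters* 50, 1.

[2] S. Aubry and P. Y. Le Daeron. 1983. The discrete Frenkel-Kontorova model and its extensions I. *Physica D* 8.

[3] J. Carlson and D. Eppstein. 2006. The weighted maximum-mean subtree and other bicriterion subtree problems. In *SWAT*. arXiv:cs/0503023.

[4] P. J. Carstensen. 1983. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. thesis, University of Michigan.

[5] D. Cote, D. G. Kehler, C. Bourne, and Y. F. Wiersma. 2009. A new measure of longitudinal connectivity for stream networks. *Landscape Ecology* 24, 1.

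[6] D. Eppstein. 2018. The parametric closure problem. *ACM Transactions on Algorithms* 14, 1. arXiv:1504.04073.

[7] A. S. Flecker et al. 2022. Reducing adverse impacts of Amazon hydropower expansion. *Science* 375.

[8] K. Gajjar and J. Radhakrishnan. 2019. Parametric shortest paths in planar graphs. In *FOCS*. arXiv:1811.05115.

[9] M. Grimson et al. 2024. Scaling up Pareto optimization for tree structures with affine transformations: Evaluating hybrid floating solar-hydropower systems in the Amazon. In *AAAI*.

[10] D. Gusfield. 1980. *Sensitivity Analysis for Combinatorial Optimization*. Ph.D. thesis, University of California, Berkeley.

[11] W. A. Horn. 1972. Single-machine job sequencing with treelike precedence ordering and linear delay penalties. *SIAM Journal on Applied Mathematics* 23, 2.

[12] K. Mulmuley and P. Shah. 2001. A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63, 2.

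[13] R. Pollack and M.-F. Roy. 1993. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I* 316.

[14] N. Sauer. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 1.

[15] Q. Shi, J. M. Gomes-Selman, R. García-Villacorta, S. Sethi, A. S. Flecker, and C. P. Gomes. 2018. Efficiently optimizing for dendritic connectivity on tree-structured networks in a multi-objective framework. In *COMPASS*.

[16] D. M. Topkis. 1978. Minimizing a submodular function on a lattice. *Operations Research* 26, 2.

[17] X. Wu et al. 2018. Efficiently approximating the Pareto frontier: Hydropower dam placement in the Amazon basin. In *AAAI*.

[18] X. Wu, D. Sheldon, and S. Zilberstein. 2014. Stochastic network design in bidirected trees. In *Advances in Neural Information Processing Systems*.
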